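# STOCHASTIC PROGRAMMING DUALITY UNDER MODEL UNCERTAINTY: $\mathcal L^\infty$ MULTIPLIERS FOR MULTISTAGE PROBLEMS, WITH AN APPLICATION TO ILLIQUID MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A duality theorem with essentially bounded multipliers is proved for convex programs with finitely many stages, whose constraints must hold almost surely under every member of a family of probability measures. The family is generated by convex sets of transition probabilities with analytic graphs, and need not be dominated or compact. The first-stage cost is finite and convex, the recourse cost is nonnegative, and the data are Borel or, with a restriction on domains, upper semianalytic. Under a recession condition extending Korf's 'direction-free feasibility', there is no duality gap unless the primal value is $+\infty$ and the dual value is $-\infty$. When the value is finite, the existence of optimal multipliers is characterized through calmness of finite-dimensional value functions. Korf's theorem is the case of one stage and one measure. As an application, a superhedging formula is obtained for integrable claims under convex trading costs and a no-arbitrage type condition.

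**Keywords:** stochastic programming, duality, Lagrange multipliers, model uncertainty, superhedging

**AMS Classification:** 49N15, 90C15, 90C46, 91G20

## 1. Introduction

A stochastic program with almost sure constraints usually has one constraint for each of infinitely many scenarios, so its multipliers are functions. If the distribution is itself uncertain, the constraints must hold under a whole family of measures. These may be mutually singular, and then no reference measure is available to define the space of multipliers.

For a single measure the theory is well developed. Rockafellar and Wets obtained duality from bounded constraint sets [19], or from strict feasibility and relatively complete recourse [20]. Korf [13] replaced these assumptions, for problems without recourse decisions, by the requirement that the recession cone of the feasible set be a subspace. Pennanen and Perkkiö [16, 17] treated multistage problems under a related linearity condition.

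For nondominated families, duality has been studied mainly in particular financial models. Bouchard and Nutz [9] treated frictionless markets. Later work covers portfolio constraints [6], proportional costs under efficient friction [4, 5, 8], exponential utility [2], and more general utilities assuming the existence of medial limits [3]. Neufeld and Šikić [14] proved existence of solutions for general convex objectives bounded on a fixed ball, without a duality theorem. This paper proves such a theorem for general convex programs.

We use the model of [9]. Let $\Xi$ be a Polish space and $T\ge1$. Write $\xi^t=(\xi_1,\dots,\xi_t)\in\Xi^t$ and $\xi=\xi^T$, and let $\mathcal F_t$ be the universal $\sigma$-field of $\Xi^t$, with $\Xi^0$ a point. For $t<T$, let $\mathfrak P_t(\xi^t)$ be a nonempty convex set of probabilities on $\Xi$, and assume that the graph of $\mathfrak P_t$ is analytic. The set of *priors* is

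$$\mathfrak P:=\{P_0\otimes\cdots\otimes P_{T-1}\mid P_t \text{ is a universally measurable selection of }\mathfrak P_t\}.$$

A property holds *quasi-surely* (q.s.) if it holds almost surely under every prior. For $X\ge0$, put $\mathcal E\{X\}:=\sup_{P\in\mathfrak P}E_P\{X\}$.

Let $\mathcal N$ be the space of $x=(x_0,\dots,x_T)$ with $x_t:\Xi^t\to\mathbb R^{n_t}$ measurable for $\mathcal F_t$. Put $x^t=(x_0,\dots,x_t)$ and $n=\sum_t n_t$. The problem is

$$\begin{array}{ll}\text{minimize}&F(x_0)+\mathcal E\{f_0(\xi,x)\}\quad\text{over }x\in\mathcal N\\ \text{so that}&f_i(\xi,x)\le0\quad\text{q.s.},\quad i=1,\dots,m.\end{array}\tag{$\mathcal P$}$$

A function $w$ is *upper semianalytic* (usa) if the sets $\{w>a\}$ are analytic; Borel functions are usa. The following assumptions are in force throughout.

- **(A1)** $F:\mathbb R^{n_0}\to\mathbb R$ is convex.
- **(A2)** For $i\ge1$, $f_i:\Xi^T\times\mathbb R^n\to\mathbb R$ is convex in $x$ and usa in $\xi$.
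- **(A3)** $f_0:\Xi^T\times\mathbb R^n\to[0,\infty]$ is proper, lsc and convex in $x$. Either it is a normal integrand for the Borel field, or it is usa in $\xi$ and $\operatorname{dom}f_0(\xi,\cdot)$ has interior points for every $\xi$.

A constraint $x\in C(\xi)$ can be included in $f_0$ as an indicator. No integrability is assumed. We often omit the argument $\xi$.

For $P\in\mathfrak P$, let $\mathcal N_P$ consist of the $x\in\mathcal N$ for which $f_0(x),f_1^+(x),\dots,f_m^+(x)$ are $P$-summable. The Lagrangian is

$$L(x,P,z):=\begin{cases}F(x_0)+E_P\{f_0(x)+\sum_{i=1}^m z_if_i(x)\}&\text{if }x\in\mathcal N_P,\\+\infty&\text{otherwise,}\end{cases}$$

and the dual problem is

$$\text{maximize } g(P,z):=\inf_{x\in\mathcal N}L(x,P,z)\quad\text{so that }P\in\mathfrak P,\ z\in\mathcal L^\infty_+(P;\mathbb R^m).\tag{$\mathcal D$}$$

A feasible $x$ of finite cost lies in every $\mathcal N_P$, so $\inf\mathcal P\ge\sup\mathcal D$.

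Let $f_i^\infty$ denote the recession function of $f_i$ in $x$. We call $\mathcal P$ *direction-free* if $F$ has an affine minorant, with slope $v$, such that every $d\in\mathcal N$ with

$$v\cdot d_0+\mathcal E\{f_0^\infty(d)\}\le0,\qquad f_i^\infty(d)\le0\ \text{ q.s.},\quad i=1,\dots,m,\tag{1}$$

satisfies

$$f_i^\infty(d)\le0\ \text{ and }\ f_i^\infty(-d)\le0\ \text{ q.s.},\quad i=0,\dots,m.\tag{2}$$

Suppose, for example, that the cone

$$\mathcal R:=\{d\in\mathcal N\mid f_i^\infty(d)\le0\text{ q.s.},\ i=0,\dots,m\}$$

is a linear space. Then $\mathcal P$ is direction-free if $f_0$ is an indicator, whatever $F$ is. It is also direction-free if $F$ is bounded below, whatever $f_0$ is.

Each prior has a finite-dimensional value function

$$\varphi_P(u):=\inf\{F(x_0)+E_P\{f_0(x)\}\mid x\in\mathcal N,\ E_P\{f_i^+(x)\}\le u_i,\ i=1,\dots,m\}.$$

It is *calm from below at* $0$ if $\varphi_P(0)$ is finite and $\varphi_P(u)\ge\varphi_P(0)-\kappa|u|$ near $0$ for some $\kappa\ge0$.

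**Theorem 1.1.** *Suppose $\mathcal P$ is direction-free.*

(a) *$\inf\mathcal P=\sup\mathcal D$, unless $\inf\mathcal P=+\infty$ and $\sup\mathcal D=-\infty$.*

(b) *If $\inf\mathcal P$ is finite and $F$ is affine, then $\mathcal P$ has a solution.*

(c) *If $\inf\mathcal P$ is finite and $P\in\mathfrak P$, then $\mathcal D$ has a solution of the form $(P,z)$ if and only if $\varphi_P(0)=\inf\mathcal P$ and $\varphi_P$ is calm from below at $0$.*

The two closest duality theorems, [13, Theorem 1.1] and [16, Theorem 9], read as follows for this problem.

**Theorem 1.2** (Korf). *Let $T=1$, $n_1=0$ and $\mathfrak P=\{P\}$. Let $f_0$ be the indicator of a fixed set, and let $f_i(\cdot,x)$ be summable for $i\ge1$. If $\mathcal P$ is feasible and $\mathcal R$ is linear, then $\inf\mathcal P=\sup\mathcal D$. If the value function is calm from below at $0$, the supremum is attained.*

**Theorem 1.3** (Pennanen and Perkkiö). *Let $\mathfrak P=\{P\}$ and $F=0$. If $\mathcal R$ is linear, then $\min\mathcal P=\sup\mathcal D$.*

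Theorem 1.1 contains both statements. For one prior, [16, 17] also allow general filtrations and weaker lower bounds on the cost, which we do not pursue. The main advance is the passage to a nondominated family in several stages. With $m=0$ and $F=0$ it gives the identity

$$\min_{x\in\mathcal N}\ \sup_{P\in\mathfrak P}E_P\{f_0(x)\}=\sup_{P\in\mathfrak P}\ \inf_{x\in\mathcal N}E_P\{f_0(x)\}$$

whenever $\mathcal R$ is linear. For Borel normal integrands, this adds duality to the existence theorem of [14] and removes its interior point assumption.

There are two obstacles. The Komlós and separation arguments used for one prior need a reference measure. Dynamic programming does not need one, but minimizing over a decision can destroy upper semianalyticity. We therefore run the recursion on Lipschitz penalizations, where the minimization is countable. We then construct the prior forward in time, together with affine minorants of the cost-to-go functions.

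The backward recursion and the localization of the linearity condition follow [14, 16]. Keeping dual elements in relative interiors is an idea from martingale selection [22], used for nondominated models in [5]. Penalizing positive parts comes from [13].

Section 2 introduces the penalizations, and §3 gives the finite-dimensional tools. The recursion is carried out in §4 and the prior is constructed in §5. Section 6 proves Theorem 1.1 and examines its hypotheses. Section 7 treats superhedging.

## 2. The penalized problems

We use the following facts, in which $Y$ and $Z$ are Polish spaces. The first three are from [7, Lemma 7.30 and Propositions 7.44–7.50]. The last is from [21, Chapter 14] and holds for any $\sigma$-field.

- **(M1)** Usa functions are universally measurable, and their sets $\{w\ge a\}$ are analytic. They are stable under sums, positive multiples, countable suprema and infima, and composition with Borel maps. Universally measurable maps are stable under composition, and Fubini's theorem holds for universally measurable kernels.
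- **(M2)** If $w:Y\times\Xi\to[0,\infty]$ is usa, so is $(y,\mu)\mapsto\int w(y,\eta)\mu(d\eta)$, where $\mu$ ranges over probabilities.
- **(M3)** An analytic set $\Gamma\subset Y\times Z$ has a universally measurable selection on its projection to $Y$. If $w$ is usa on $\Gamma$, so is $y\mapsto\sup\{w(y,z)\mid(y,z)\in\Gamma\}$. If this supremum is finite, the selection can be taken $\varepsilon$-optimal.
- **(M4)** A countable supremum of functions measurable in $\xi$ and continuous in $x$ is a normal integrand. The epigraph, level sets and argmin sets of a normal integrand are closed-valued measurable mappings. Such a mapping has a measurable domain, on which it has a *Castaing representation*, that is, a sequence of measurable selections that is pointwise dense in it.

Call $W:\Xi^t\times\mathbb R^a\to[0,\infty)$ *regular*, with constant $\Lambda$, if it is usa in $\xi^t$, convex and $\Lambda$-Lipschitz in $x$, and $W(\xi^t,0)\le\Lambda$. A regular integrand is jointly usa, because

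$$W(\xi^t,x)=\sup_{u\in\mathbb Q^a}\{W(\xi^t,u)-\Lambda|x-u|\}.$$

For an integrand $W\ge0$ on $\Xi^{t+1}\times\mathbb R^a$, define

$$(\mathcal E_tW)(\xi^t,x):=\sup_{\mu\in\mathfrak P_t(\xi^t)}\int W(\xi^t,\eta,x)\,\mu(d\eta).$$

Both $\mathcal E$ and $\mathcal E_t$ commute with increasing limits.

**Lemma 2.1.** *Let $W$ be regular on $\Xi^{t+1}\times\mathbb R^a$. Then $W^\infty$, $\mathcal E_tW$ and the infimum of $W$ over any block of the $x$-variables are regular with the same constant. Moreover, $(\mathcal E_tW)^\infty=\mathcal E_t(W^\infty)$.*

**Proof.** Convexity and the bounds are immediate. The infimum can be restricted to rational points, so it is usa by (M1). For $\mathcal E_tW$, use (M2) and (M3). By convexity and $W(0)\le\Lambda$, the functions $(W(jd)-\Lambda)/j$ increase to $W^\infty(d)$ as $j\to\infty$. Hence $W^\infty$ is usa, and monotone convergence gives the last assertion. □

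**Lemma 2.2.** *Let $W$ be an increasing limit of regular integrands on $\Xi^{t+1}\times\mathbb R^a$, and let $u:\Xi^t\to\mathbb R^a$ be $\mathcal F_t$-measurable. Then $\mathcal E\{W(u)\}=\mathcal E\{(\mathcal E_tW)(u)\}$.*

**Proof.** It suffices to treat regular $W$. Fubini's theorem gives '$\le$'. By (M2) and (M3), there is a universally measurable $\mu(\xi^t,x)\in\mathfrak P_t(\xi^t)$ attaining $(\mathcal E_tW)(\xi^t,x)$ to within $\varepsilon$. Replacing the kernel $P_t$ of an arbitrary prior by $\mu(\xi^t,u(\xi^t))$ gives '$\ge$' to within $\varepsilon$. □

For $f$ equal to one of $f_0,f_1^+,\dots,f_m^+$ and $k\in\mathbb N$, let $f^{[k]}(\xi,\cdot)$ be the greatest convex function below both $f(\xi,\cdot)$ and $k(1+|\cdot|)$. Define

$$G^k:=f_0^{[k]}+k\sum_{i=1}^m(f_i^+)^{[k]}.$$

**Lemma 2.3.** *Each $G^k$ is regular, and $G^k\le f_0+k\sum_if_i^+$. Moreover:*

(a) *$G^k(x)$ increases to $f_0(x)$ if $f_i(x)\le0$ for all $i\ge1$, and to $+\infty$ otherwise.*

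(b) *$(G^k)^\infty(d)$ increases to $f_0^\infty(d)$ if $f_i^\infty(d)\le0$ for all $i\ge1$, and to $+\infty$ otherwise.*

(c) *For each $k$, $(G^k)^\infty(d)=0$ if and only if $f_i^\infty(d)\le0$ for $i=0,\dots,m$.*

**Proof.** The formula for the convex hull of two functions [18, Theorem 5.6] gives

$$f^{[k]}(x)=\inf\{\lambda f(y)+k(1-\lambda)+k|x-\lambda y|\ \mid\ \lambda\in(0,1)\cap\mathbb Q,\ y\in\mathbb R^n\}.$$

Thus $f^{[k]}$ is nonnegative and $k$-Lipschitz, with $f^{[k]}(0)\le k$. If $f$ is a Borel normal integrand, $(y,f(y))$ can be replaced by the members of a Borel Castaing representation of its epigraph. Otherwise its domain has interior points, and $y$ can be restricted to $\mathbb Q^n$. In both cases $f^{[k]}$ is usa by (M1).

Now fix $\xi$. The function $f$ is the supremum of its affine minorants $\ell$, and $f^\infty$ is the supremum of their linear parts [18, Theorems 12.1, 13.3]. Each such $\ell$ lies below $f^{[k]}$ for large $k$. Hence $f^{[k]}\uparrow f$ and $(f^{[k]})^\infty\uparrow f^\infty$.

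Since $f\ge0$, for fixed $k$ we also have $\theta\ell\le f^{[k]}$ for small $\theta>0$. So $(f^{[k]})^\infty$ and $f^\infty$ have the same zeros. As $(f_i^+)^\infty=(f_i^\infty)^+$, the assertions follow. □

## 3. Finite-dimensional convex analysis

The results of this section will be applied one scenario at a time. The first two are standard consequences of [18].

**Lemma 3.1.** *Let finite convex functions $h_k$ on $\mathbb R^a$ increase to $h$. Suppose $\{d\mid h_k^\infty(d)\le0\}$ is a subspace for all large $k$. Then these $h_k$ attain their minima, $h$ attains its infimum (possibly $+\infty$), and $\min h_k\uparrow\min h$.*

**Proof.** The subspaces decrease, so they eventually equal a fixed $N$. Then $h_k$ is constant along $N$ and has compact level sets in $N^\perp$ [18, §8]. Let $\beta=\lim_k\min h_k$. If $\beta=\infty$, then $h\equiv\infty$. Otherwise the sets $\{x\in N^\perp\mid h_k(x)\le\beta\}$ are nonempty, compact and nested, and $h\le\beta$ at a common point. □

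An affine function $\ell$ is an *interior minorant* of a convex function $h$ if $\ell\le h$ and $\nabla\ell\in\operatorname{ri}\operatorname{dom}h^*$. For Lipschitz $h$, [18, Theorems 13.1, 13.3] show that $q\in\operatorname{ri}\operatorname{dom}h^*$ if and only if

$$q\cdot d\le h^\infty(d)\ \text{ for all }d,\ \text{ strictly whenever }h^\infty(d)+h^\infty(-d)>0.\tag{3}$$

**Lemma 3.2.** *Let $h:\mathbb R^a\times\mathbb R^b\to[0,\infty)$ be convex, and suppose $\{e\mid h^\infty(0,e)\le0\}$ is a subspace. Put $V(u)=\inf_eh(u,e)$. Then $V^\infty(d)=\min_eh^\infty(d,e)$. Every interior minorant of $V$, viewed as a function of $(u,e)$, is an interior minorant of $h$.*

**Proof.** The first assertion is [18, Theorem 9.2], applied to $h$ and $h^\infty$. By [18, Lemma 16.2], the hypothesis says that $\mathbb R^a\times\{0\}$ meets $\operatorname{ri}\operatorname{dom}h^*$. Since $V^*(q)=h^*(q,0)$, [18, Corollary 6.5.1] gives $(q,0)\in\operatorname{ri}\operatorname{dom}h^*$ for every $q\in\operatorname{ri}\operatorname{dom}V^*$. □

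Smoothing produces interior minorants by an explicit formula. Given $\Lambda,\varepsilon>0$, fix $\sigma>0$ with $\Lambda\sigma\sqrt n\le\varepsilon$. Let $h$ be convex and $\Lambda$-Lipschitz on $\mathbb R^a$, $a\le n$, and let $\gamma$ be the standard Gaussian measure. The function

$$h_\sigma(x):=\int h(x+\sigma y)\,\gamma(dy)$$

is convex and differentiable, with $h\le h_\sigma\le h+\varepsilon$ and

$$\nabla h_\sigma(x)=\int\nabla h(x+\sigma y)\,\gamma(dy)=\sigma^{-1}\int y\,h(x+\sigma y)\,\gamma(dy).$$

Define the lowered tangent plane

$$\tau[h,\bar x](x):=h_\sigma(\bar x)+\nabla h_\sigma(\bar x)\cdot(x-\bar x)-\varepsilon.$$

**Lemma 3.3.** (a) *For every $\bar x$, $\tau[h,\bar x]$ is an interior minorant of $h$.*

(b) *Let $\ell-\varepsilon$ be an interior minorant of $h$. Then $h_\sigma-\ell$ has a minimizer. For any minimizer $\bar x$, the function $\tau[h,\bar x]$ has the same slope as $\ell$, and $\tau[h,\bar x]\ge\ell-2\varepsilon$.*

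**Proof.** (a) We have $\tau[h,\bar x]\le h_\sigma-\varepsilon\le h$. Put $q=\nabla h_\sigma(\bar x)$. Since $\nabla h\cdot d\le h^\infty(d)$ almost everywhere, $q\cdot d\le h^\infty(d)$. Equality forces $\nabla h\cdot d=h^\infty(d)$ Lebesgue almost everywhere. In that case $h(x+\lambda d)=h(x)+\lambda h^\infty(d)$ for all $x$ and all real $\lambda$, so $h^\infty(-d)=-h^\infty(d)$. Thus (3) holds.

(b) Since $h_\sigma-h$ is bounded, $h_\sigma^*$ and $h^*$ have the same domain. So $h_\sigma^*$ has a subgradient at $\nabla\ell$ [18, Theorem 23.4], and this subgradient minimizes $h_\sigma-\ell$. At any minimizer the slopes agree, and $\tau[h,\bar x]-\ell=h_\sigma(\bar x)-\ell(\bar x)-\varepsilon\ge-2\varepsilon$. □

The next lemma passes an interior minorant from a supremum to one member of the family. No compactness is needed.

**Lemma 3.4.** *Let $\mathcal H$ be a nonempty convex family of nonnegative, convex, $\Lambda$-Lipschitz functions on $\mathbb R^a$, with finite supremum $H$. Let $\ell$ be an interior minorant of $H$ with slope $q$, and let $\varepsilon>0$. There are $h\in\mathcal H$ and $j\in\mathbb N$ such that, for all $x$,*

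$$h(x)\ge\ell(x)-\varepsilon,\qquad h(x)\ge q\cdot x+\frac{H(x)+H(-x)}{j}-j.\tag{4}$$

*For any $h\in\mathcal H$ and $j$ satisfying (4), $\ell-\varepsilon$ is an interior minorant of $h$.*

**Proof.** Put $\psi=\inf_{h\in\mathcal H}h^*$. This function is convex, because $\mathcal H$ is convex and

$$(\lambda h_1+(1-\lambda)h_2)^*(\lambda q_1+(1-\lambda)q_2)\le\lambda h_1^*(q_1)+(1-\lambda)h_2^*(q_2).$$

Since $\psi^*=H$, we have $\operatorname{cl}\psi=H^*$. Hence $\psi$ and $H^*$ agree on $\operatorname{ri}\operatorname{dom}H^*=\operatorname{ri}\operatorname{dom}\psi$ [18, §7].

Every $\operatorname{dom}h^*$ contains $0$, so $U:=\operatorname{aff}\operatorname{dom}H^*$ is a subspace. Choose finitely many members of $\mathcal H$ whose conjugates have domains that together span $U$, and let $h'$ be their average. Then $\operatorname{dom}h'^*$ contains a positive multiple of each of these domains. It therefore has a point $q'$ that is interior relative to $U$.

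For small $\delta>0$, the point $q_\delta=(q-\delta q')/(1-\delta)$ lies in $\operatorname{ri}\operatorname{dom}H^*$. Choose $h_\delta\in\mathcal H$ with $h_\delta^*(q_\delta)\le H^*(q_\delta)+\delta$, and put $h=(1-\delta)h_\delta+\delta h'$. Then

$$h^*(q)\le(1-\delta)(H^*(q_\delta)+\delta)+\delta h'^*(q').$$

As $\delta\downarrow0$, the right side tends to $H^*(q)\le-\ell(0)$. Fixing $\delta$ small gives the first inequality in (4).

The domain of $h^*$ contains $(1-\delta)q_\delta+\delta\operatorname{dom}h'^*$, which is a neighborhood of $q$ in $U$. So $h^*\le C$ on some ball of $U$ about $q$, of radius $r>0$. With $\Pi$ the orthogonal projection on $U$, this gives

$$h(x)\ge q\cdot x+r|\Pi x|-C.$$

On the other hand, $H(x)=H(\Pi x)\le H(0)+\Lambda|\Pi x|$. The second inequality in (4) follows for large $j$.

Finally, that inequality and $H\ge h$ imply $h^\infty(d)-q\cdot d\ge(h^\infty(d)+h^\infty(-d))/j$. This gives (3). □

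## 4. Direction-free programs

We now apply dynamic programming to each penalized problem. Put $H_T^k=G^k$ and, for $t=T,\dots,1$,

$$V_t^k(\xi^t,x^{t-1}):=\inf_{x_t}H_t^k(\xi^t,x^{t-1},x_t),\qquad H_{t-1}^k:=\mathcal E_{t-1}V_t^k.$$

Put also $K_t^k:=(H_t^k)^\infty$ and $W_t^k:=(V_t^k)^\infty$. By Lemma 2.1, all these integrands are regular and $K_{t-1}^k=\mathcal E_{t-1}W_t^k$. They increase with $k$, and we denote their limits by $H_t,V_t,K_t,W_t$.

A *chain* $(A_t,B_t)_t$ is any one of the sequences

$$(H_t^k,V_t^k)_t,\qquad(K_t^k,W_t^k)_t,\qquad(H_t,V_t)_t,\qquad(K_t,W_t)_t.$$

In every chain, $B_t(x^{t-1})\le A_t(x^t)$ and $A_{t-1}=\mathcal E_{t-1}B_t$ hold everywhere. Lemma 2.2 therefore gives, for $x\in\mathcal N$,

$$\mathcal E\{A_{t-1}(x^{t-1})\}=\mathcal E\{B_t(x^{t-1})\}\le\mathcal E\{A_t(x^t)\}.\tag{5}$$

Call a stage $t\ge1$ *linear* if, quasi-surely, all the closed convex cones

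$$N_t^k(\xi^t):=\{e\in\mathbb R^{n_t}\mid K_t^k(\xi^t,0,e)\le0\},\qquad k\in\mathbb N,$$

are subspaces.

**Lemma 4.1.** *Suppose all stages after $t$ are linear. For each chain, every adapted $(x_0,\dots,x_t)$ extends to an $x\in\mathcal N$ with $\mathcal E\{A_T(x)\}=\mathcal E\{A_t(x^t)\}$.*

**Proof.** Let $s>t$, and let $\xi^s$ be such that all $N_s^k(\xi^s)$ are subspaces. For every $u$, both $H_s^k(\xi^s,u,\cdot)$ and $K_s^k(\xi^s,u,\cdot)$ have recession function $K_s^k(\xi^s,0,\cdot)$. Lemmas 3.1 and 3.2 thus show, for all four kinds of chain, that

$$B_s(\xi^s,u)=\min_eA_s(\xi^s,u,e).$$

Given $x^{s-1}$, use (M4) to choose an $\mathcal F_s$-measurable $x_s$ that minimizes $A_s(x^{s-1},\cdot)$ wherever a minimizer exists. Then $A_s(x^s)=B_s(x^{s-1})$ q.s., so (5) is an equality at stage $s$. Do this for $s=t+1,\dots,T$. □

**Theorem 4.2.** *If $\mathcal P$ is direction-free, then every stage $t\ge1$ is linear.*

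**Proof.** We argue by backward induction, assuming that the stages after $t$ are linear. Fix $k$, and let $e$ be a member of a Castaing representation of $N_t^k$. By Lemma 4.1, $(0,\dots,0,e)$ extends to $d\in\mathcal N$ with

$$\mathcal E\{K_T^k(d)\}=\mathcal E\{K_t^k(0,e)\}=0.$$

By Lemma 2.3(c), $d\in\mathcal R$. Since $d_0=0$, (1) holds. Then (2) gives $K_T^k(-d)=0$ q.s., and (5) gives $K_t^k(0,-e)=0$ q.s. Only countably many pairs $(k,e)$ are involved, so quasi-surely $-N_t^k\subset N_t^k$ for all $k$. □

It remains to treat the first stage. Since $K_0$ is nonnegative and sublinear,

$$S:=\{e\in\mathbb R^{n_0}\mid K_0(e)=K_0(-e)=0\}$$

is a subspace. The functions $H_0^k$, $H_0$ and $K_0$ are constant along $S$. Put $F_S(x):=\inf_{s\in S}F(x+s)$. This convex function never takes the value $+\infty$. It is therefore finite everywhere if $F$ is bounded below on $S$, and identically $-\infty$ otherwise.

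**Theorem 4.3.** *Suppose $\mathcal P$ is direction-free.*

(a) *$\inf\mathcal P=\inf(F+H_0)=\inf(F_S+H_0)$, where $-\infty+\infty:=+\infty$. If this value is finite, every minimizer of $F+H_0$ extends to a solution of $\mathcal P$.*

(b) *Every $s\in S$ is the first component of some $d\in\mathcal R$.*

(c) *If $F$ is bounded below on $S$, then $\{e\mid(F_S+H_0^k)^\infty(e)\le0\}=S$ for large $k$, and*

$$\min(F_S+H_0^k)\uparrow\min(F_S+H_0)=\inf\mathcal P.$$

**Proof.** By Lemma 2.3(a), $\mathcal P$ is the problem of minimizing $F(x_0)+\mathcal E\{H_T(x)\}$ over $\mathcal N$. So (a) follows from (5), Lemma 4.1 and Theorem 4.2. Part (b) follows from Lemma 4.1 for the chain $(K_t,W_t)$ and Lemma 2.3(b).

For (c), we first show that

$$v\cdot e+K_0(e)\le0\quad\Longrightarrow\quad e\in S.\tag{6}$$

Extend such an $e$ to $d\in\mathcal N$ with $\mathcal E\{K_T(d)\}=K_0(e)<\infty$. By Lemma 2.3(b), $d$ satisfies (1). Then (2) gives $K_T(\pm d)=0$ q.s., and (5) gives $K_0(\pm e)=0$.

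Next we show that $F_S^\infty(e)+K_0(e)>0$ for $e\notin S$. If $v\perp S$, the affine minorant of $F$ with slope $v$ also lies below $F_S$. Then $F_S^\infty(e)\ge v\cdot e$, and (6) applies. If $v\notin S^\perp$, then $K_0=+\infty$ off $S$. Indeed, when $K_0(e)<\infty$, some $s\in S$ makes $v\cdot(e+s)+K_0(e+s)\le0$, and (6) gives $e\in S$.

The compact sets

$$\{e\in S^\perp\mid|e|=1,\ F_S^\infty(e)+K_0^k(e)\le0\}$$

thus decrease and have empty intersection, so they are eventually empty. Since $F_S+H_0^k$ is constant along $S$, this proves the first assertion of (c). Lemma 3.1 gives the second. □

## 5. Construction of a prior

In the recursion of §4, the worst transition probability depends on the decisions already taken. A prior may depend only on $\xi$. To obtain one, we carry an affine minorant forward in time and choose each kernel to support it.

**Theorem 5.1.** *Suppose $\mathcal P$ is direction-free. Fix $k$, $\varepsilon>0$ and an interior minorant $\ell_0$ of $H_0^k$. There are a prior $P=P_0\otimes\cdots\otimes P_{T-1}$ and affine functions $\ell_t(\xi^t,\cdot)$ of $x^t$, with $\mathcal F_t$-measurable coefficients, such that $P$-almost surely:*

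(i) *for $t=1,\dots,T$, $\ell_t(\xi^t,\cdot)$ is an interior minorant of $H_t^k(\xi^t,\cdot)$ and does not depend on $x_t$;*

(ii) *for $t=0,\dots,T-1$, the function $\int\ell_{t+1}(\xi^t,\eta,\cdot)\,P_t(\xi^t,d\eta)$ of $x^t$ is well defined, has the same slope as $\ell_t$, and is at least $\ell_t-2\varepsilon$.*

**Proof.** Let $\Lambda$ be a regularity constant of $G^k$, and choose $\sigma$ as in §3. Suppose $P_0,\dots,P_{t-1}$ and $\ell_t$ have been constructed. Let $a=n_0+\dots+n_t$ and

$$h(\xi^t,\mu,x):=\int V_{t+1}^k(\xi^t,\eta,x)\,\mu(d\eta),\qquad x\in\mathbb R^a.$$

*Choice of the kernel.* Let $\Gamma$ be the set of all $(\xi^t,q,b,w,\mu)$, with $q\in\mathbb R^a$, $b\in\mathbb R$ and $w\in\mathbb R^{\mathbb Q^a}$, such that $\mu\in\mathfrak P_t(\xi^t)$ and, for some $j\in\mathbb N$,

$$h(\xi^t,\mu,x)\ge q\cdot x+\max\{b-\varepsilon,\ w_x/j-j\}\quad\text{for all }x\in\mathbb Q^a.$$

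By (M1) and (M2), $\Gamma$ is analytic. By (M3), it has a universally measurable selection $\mu(\xi^t,q,b,w)$ on its projection. Outside the projection, extend this map by any universally measurable selection of $\mathfrak P_t$.

Now substitute the slope of $\ell_t$ for $q$, its constant term for $b$, and $H_t^k(\xi^t,x)+H_t^k(\xi^t,-x)$ for $w_x$. These are universally measurable functions of $\xi^t$, so the result is a universally measurable selection $P_t$ of $\mathfrak P_t$. Put $\bar h(\xi^t,\cdot):=h(\xi^t,P_t(\xi^t),\cdot)$.

For almost every $\xi^t$, Lemma 3.4 applies to $\ell_t$ and the convex family $\{h(\xi^t,\mu,\cdot)\mid\mu\in\mathfrak P_t(\xi^t)\}$, whose supremum is $H_t^k(\xi^t,\cdot)$. The substituted point therefore lies in the projection of $\Gamma$. By continuity, $\bar h$ satisfies (4) for all $x$. Hence $\ell_t-\varepsilon$ is almost surely an interior minorant of $\bar h$.

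*Choice of the next minorant.* By Lemma 3.3(b) and (M4), there is an $\mathcal F_t$-measurable $\bar x$ that almost surely minimizes $\bar h_\sigma-\ell_t$. Define

$$\ell_{t+1}(\xi^{t+1},x^{t+1}):=\tau\big[V_{t+1}^k(\xi^{t+1},\cdot),\ \bar x(\xi^t)\big](x^t).$$

Its coefficients are $\mathcal F_{t+1}$-measurable, and for fixed $\xi^t$ they are bounded in $\xi_{t+1}$. By Fubini's theorem, its integral with respect to $P_t(\xi^t)$ is $\tau[\bar h,\bar x]$. So (ii) follows from Lemma 3.3(b).

By Lemma 3.3(a), $\ell_{t+1}$ is an interior minorant of $V_{t+1}^k$. The measure $P_0\otimes\cdots\otimes P_t$ is a marginal of a prior, so $N_{t+1}^k$ is almost surely a subspace by Theorem 4.2. Lemma 3.2 now gives (i). □

## 6. Quasi-sure stochastic programming duality theorems

We first obtain multipliers that certify a lower bound on $\inf\mathcal P$ scenario by scenario.

**Theorem 6.1.** *Suppose $\mathcal P$ is direction-free and $F$ is bounded below on $S$. For every real $\alpha<\inf\mathcal P$ there are $P\in\mathfrak P$, $z\in\mathcal L_+^\infty(P;\mathbb R^m)$, $p=(p_0,\dots,p_T)\in\mathcal L^\infty(P;\mathbb R^n)$ and $\beta\in\mathcal L^1(P)$ such that*

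$$f_0(x)+\sum_{i=1}^mz_if_i(x)\ge p\cdot x+\beta\quad\text{for all }x\in\mathbb R^n,\ P\text{-a.s.},\tag{7}$$

$$E_P\{p_t\mid\mathcal F_t\}=0,\qquad t=1,\dots,T,\tag{8}$$

$$F(x_0)+E_P\{p_0\}\cdot x_0+E_P\{\beta\}\ge\alpha\quad\text{for all }x_0\in\mathbb R^{n_0}.\tag{9}$$

**Proof.** By Theorem 4.3(c), we can choose a large $k$ and $\varepsilon>0$ with $\min(F_S+H_0^k)\ge\alpha+(2T+1)\varepsilon$. Take $\Lambda$ and $\sigma$ as in §5. The function $F_S+(H_0^k)_\sigma$ has the same recession function as $F_S+H_0^k$, so it has a minimizer $\bar x$ by Lemma 3.1.

Put $\ell_0=\tau[H_0^k,\bar x]$, which is an interior minorant of $H_0^k$. Since $-\nabla\ell_0\in\partial F_S(\bar x)$,

$$F+\ell_0\ge F_S+\ell_0\ge F_S(\bar x)+(H_0^k)_\sigma(\bar x)-\varepsilon\ge\alpha+2T\varepsilon.$$

Apply Theorem 5.1, and write $\ell_T(x)=p\cdot x+\beta$. The slopes of the $\ell_t$, padded with zeros to vectors in $\mathbb R^n$, form a $P$-martingale bounded by $\Lambda$. For $t\ge1$, block $t$ of the slope of $\ell_t$ vanishes. This gives (8), and also $E_P\{p_0\}=\nabla\ell_0$.

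The constant terms satisfy $\ell_t(0)\le\Lambda$ and $E_P\{\ell_{t+1}(0)\}\ge E_P\{\ell_t(0)\}-2\varepsilon$. Hence $\beta$ is summable and $E_P\{\beta\}\ge\ell_0(0)-2T\varepsilon$. This gives (9).

Finally, almost surely,

$$\ell_T\le G^k\le\max_{z\in[0,k]^m}\Big(f_0+\sum_iz_if_i\Big).$$

Apply the minimax theorem [11] on $\operatorname{dom}f_0(\xi,\cdot)\times[0,k]^m$. The function is convex in $x$ and affine in $z$, and the second factor is compact. So the set $Z(\xi)$ of $z\in[0,k]^m$ satisfying the inequality in (7) for all $x$ is almost surely nonempty.

Let $(y_j,a_j)$ be an $\mathcal F_T$-measurable Castaing representation of $\operatorname{epi}f_0$. Since the $f_i$ are continuous in $x$ for $i\ge1$,

$$Z(\xi)=\Big\{z\in[0,k]^m\ \Big|\ a_j+\sum_iz_if_i(y_j)\ge\ell_T(y_j)\text{ for all }j\Big\}.$$

By (M4), $Z$ has a measurable selection. □

To integrate (7) along unbounded decisions we need a known fact on martingale transforms, cf. [12].

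**Lemma 6.2.** *Let $P$ be a probability on $\Xi^T$, and let $p\in\mathcal L^1(P;\mathbb R^n)$ satisfy (8). If $x\in\mathcal N$ and $(p\cdot x)^+$ is summable, then $E_P\{p\cdot x\}=E_P\{p_0\}\cdot x_0$.*

**Proof.** Put $X_t=\sum_{s<t}x_s\cdot E_P\{p_s\mid\mathcal F_t\}$ for $t=1,\dots,T$. Since $p_T=0$, we have $X_T=p\cdot x$. For $1\le t<T$ and $D_j=\{|x^t|\le j\}$, (8) gives

$$E_P\{1_{D_j}X_{t+1}\mid\mathcal F_t\}=1_{D_j}X_t.$$

Jensen's inequality and $j\to\infty$ give $E_P\{X_t^+\}\le E_P\{X_{t+1}^+\}$, so all positive parts are summable. Taking expectations and letting $j\to\infty$ then gives $E_P\{X_t\}=E_P\{X_{t+1}\}$. Finally, $E_P\{X_1\}=E_P\{p_0\}\cdot x_0$. □

**Proof of Theorem 1.1.** (a) Suppose first that $F$ is bounded below on $S$. Let $\alpha<\inf\mathcal P$ be real, and take $(P,z,p,\beta)$ from Theorem 6.1. For $x\in\mathcal N_P$, (7) shows that $(p\cdot x)^+$ is summable. By Lemma 6.2 and (9), $L(x,P,z)\ge\alpha$. Thus $\sup\mathcal D\ge\alpha$, and (a) follows.

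Otherwise $F_S\equiv-\infty$. By Theorem 4.3(b), adding a suitable $d\in\mathcal R$ to any $x$ makes $F(x_0+d_0)$ arbitrarily negative. Quasi-surely, this increases none of $f_0,\dots,f_m$. Hence $\inf\mathcal P$ and every $g(P,z)$ are infinite. Since $\inf\mathcal P\ge\sup\mathcal D$, the two values can differ only in the excluded case.

(b) If $\inf\mathcal P$ is finite, the preceding paragraph shows that $F$ is bounded below on $S$. An affine $F$ then equals $F_S$. Apply Theorem 4.3(c) and (a).

(c) We always have $\varphi_P(0)\le\inf\mathcal P$. Suppose $g(P,z)=\inf\mathcal P$, with $z_i\le\kappa$. Any $x$ of finite cost that is admissible for $\varphi_P(u)$ lies in $\mathcal N_P$, and its cost is at least $L(x,P,z)-\kappa\sum_iu_i$. Hence $\varphi_P(u)\ge\inf\mathcal P-\kappa\sum_i|u_i|$, which proves necessity.

Conversely, suppose $\varphi_P(0)=\inf\mathcal P$ and $\varphi_P$ is calm from below. By convexity, the calmness inequality holds for all $u$. For $w\in\mathcal L^1(P;\mathbb R^m)$, put

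$$\psi(w):=\inf\{F(x_0)+E_P\{f_0(x)\}\mid x\in\mathcal N,\ f_i(x)\le w_i\ P\text{-a.s.},\ i=1,\dots,m\}.$$

This function is convex and nonincreasing, $\psi(0)=\inf\mathcal P$, and

$$\psi(w)\ge\varphi_P(E_P\{w^+\})\ge\psi(0)-\kappa\|w\|_1.$$

Separate $\operatorname{epi}\psi$ from the open convex set $\{(w,a)\mid a<\psi(0)-\kappa\|w\|_1\}$. This yields $z\in\mathcal L^\infty(P;\mathbb R^m)$ with $\psi(w)\ge\psi(0)-E_P\{z\cdot w\}$ for all $w$. Monotonicity of $\psi$ gives $z\ge0$.

For $x\in\mathcal N_P$, take $w_i=\max\{f_i(x),-j\}$ and let $j\to\infty$. We obtain $L(x,P,z)\ge\inf\mathcal P$, so $(P,z)$ solves $\mathcal D$. □

**Remark.** Korf's theorem is stated on an arbitrary probability space, with costs $f_{10},f_{20}$, constraints $f_{1i},f_{2i}$ and a closed convex set $C$. To recover it, let $F=f_{10}+E\{f_{20}\}$, which is finite as the proof in [13] requires, and let $f_0$ be the indicator of $C$. Replace $\xi$ by $(f_{2i}(\xi,\cdot))_{i\ge1}$. This is a random element of the Polish space of tuples of finite convex functions under locally uniform convergence.

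The recession cone of the feasible set is then $\mathcal R$. Multipliers pull back to the original space, and those of the deterministic constraints can be replaced by their means. Korf's value function agrees with $\varphi_P$ for $u\ge0$, and $\varphi_P=+\infty$ elsewhere. So both conclusions of [13, Theorem 1.1] follow.

Three examples explain the form of the hypotheses.

**Example 6.3** (a condition on the feasible set alone is not enough). Let $T=1$, with $\xi$ uniform on $(0,1)$. With first-stage variables $a,b$ and recourse variable $w$, minimize $-a+E\{(w-b)^+\}$ so that $0\le a\le1$ and $\xi w=a$. The recession cone of the feasible set is the $b$-axis, a subspace. Any $a>0$ has infinite cost, so $\inf\mathcal P=0$. But for every bounded $z$, the choice $a=1$, $w=\min\{1/\xi,b\}$, $b\to\infty$ shows that $g(P,z)\le-1$. The recourse cost must therefore enter the recession condition.

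**Example 6.4** (the product form of $\mathfrak P$ cannot simply be dropped). Let $T=2$ and $\Xi=[0,1]$. Replace $\mathfrak P$ by the convex hull of the point masses at $(s,0)$, $s\in[0,1]$, and the measure $\mathrm{Leb}\otimes\delta_1$. Minimize $x_0$ so that $|x_1-\xi_2|\le x_0$ q.s. This problem is direction-free, and its value is $1/2$. Under any one prior, $x_0=0$ is feasible if we take $x_1=0$ at the atoms of $\xi_1$ and $x_1=1$ elsewhere. Hence $\sup\mathcal D\le0$.

**Example 6.5** (calmness must be tested under a single prior). Let $\mathfrak P$ consist of all probabilities on $(0,1)$, and minimize $x_0$ so that $\xi\le x_0$ q.s. The value is $1$. The value function formed with $\mathcal E$ in place of $E_P$ equals $1-u$ for $u\ge0$, and is calm from below. Yet $g(P,z)$ is finite only if $E_P\{z\}=1$, and then $g(P,z)=E_P\{z\xi\}<1$.

## 7. Superhedging in illiquid markets

Consider a market with cash and $J$ other assets. Buying the portfolio $\theta\in\mathbb R^J$ at time $t=0,\dots,T$ costs $c_t(\xi^t,\theta)$. Here $c_t$ is finite, Borel in $\xi^t$ and convex in $\theta$, with $c_t(\xi^t,0)=0$. A *plan* is an adapted sequence of purchases $(\theta_0,\dots,\theta_T)$ with $\sum_t\theta_t=0$.

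The writer of a claim $X$ seeks the least initial capital that covers it:

$$\pi(X):=\inf\Big\{y\ \Big|\ y\ge X+\sum_{t=0}^Tc_t(\theta_t)\ \text{ q.s. for some plan }\theta\Big\}.$$

We assume the following form of no arbitrage.

**(NA)** Every plan with $\sum_tc_t^\infty(\theta_t)\le0$ q.s. also has $\sum_tc_t^\infty(-\theta_t)\le0$ q.s.

For linear costs this is the no-arbitrage condition of [9]. For superlinear costs, such as a linear term plus a positive definite quadratic term, it holds automatically.

Formulas of the following type are known for one prior [15], and in pathwise models with continuity assumptions on the data [1, 10]. The quasi-sure results [4, 8] concern proportional costs.

**Theorem 7.1.** *Assume (NA), and let $X$ be usa, real-valued and summable under every prior. Then*

$$\pi(X)=\sup_{Q,M}E_Q\Big\{X-\sum_{t=0}^Tc_t^*(M_t)\Big\}.$$

*Here $Q$ ranges over the probabilities having a bounded density with respect to some prior, and $M$ over the $\mathbb R^J$-valued $Q$-martingales. Moreover, $\pi(X)>-\infty$, and the infimum defining $\pi(X)$ is attained when it is finite.*

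**Proof.** Note that $c_t^*\ge0$, so the expectations are well defined. Suppose $\sum_tc_t^*(M_t)$ is $Q$-summable and $(y,\theta)$ covers $X$. Fenchel's inequality gives

$$y\ge X-\sum_tc_t^*(M_t)+\sum_t(M_t-M_T)\cdot\theta_t\quad Q\text{-a.s.}$$

By Lemma 6.2, the last sum has $Q$-expectation zero. This proves '$\ge$'.

For the converse, eliminate $\theta_T=-\sum_{t<T}\theta_t$ and let $x_0=(y,\theta_0)$. Take $F(x_0)=y$, $f_0=0$ and $f_1=X-y+\sum_tc_t(\theta_t)$. A direction $(y,\theta)$ satisfying (1) has $\sum_tc_t^\infty(\theta_t)\le y\le0$ q.s. By (NA) and the inequality $c_t^\infty(\theta)+c_t^\infty(-\theta)\ge0$, both sums $\sum_tc_t^\infty(\pm\theta_t)$ vanish q.s., and $y=0$.

Thus the problem is direction-free. By Theorem 4.3(b), $F$ vanishes on $S$. The last assertion of the theorem now follows from Theorems 4.3(c) and 1.1(b).

Let $\alpha<\pi(X)$ and apply Theorem 6.1. Write $p_t$ for the coefficient of $\theta_t$ in (7), with $p_T=0$. By (7), the coefficient of $y$ is $-z$, and on $\{z=0\}$ we have $p_t=0$ and $\beta\le0$. By (9), $E_P\{z\}=1$, $E_P\{p_0\}=0$ and $E_P\{\beta\}\ge\alpha$. Let $dQ=z\,dP$.

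On $\{z>0\}$, (7) says that

$$\inf\Big\{\sum_t\big(c_t(\theta_t)-\theta_t\cdot p_t/z\big)\ \Big|\ \sum_t\theta_t=0\Big\}\ge\beta/z-X.$$

Since the $c_t$ are finite, Fenchel duality [18, Theorem 31.1] gives a vector $w$ such that $m_t:=w+p_t/z$ satisfies

$$\sum_tc_t^*(m_t)\le X-\beta/z.\tag{10}$$

By (M4), $w$ can be chosen measurably.

The right side of (10) is $Q$-summable. Since $c_0^*(m)\ge|m|-\max_{|\theta|\le1}c_0(\theta)$, the vector $m_0$ is $Q$-summable. So are the $p_t/z$, and hence so are $w$ and all the $m_t$.

Put $M_t=E_Q\{w\mid\mathcal F_t\}$. By (8) and $E_P\{p_0\}=0$, we have $E_Q\{p_t/z\mid\mathcal F_t\}=0$ for all $t$. Thus $M_t=E_Q\{m_t\mid\mathcal F_t\}$. Conditional Jensen's inequality and (10) yield

$$E_Q\Big\{X-\sum_tc_t^*(M_t)\Big\}\ge E_P\{\beta1_{\{z>0\}}\}\ge E_P\{\beta\}\ge\alpha.\qquad\square$$

When $c_t(\theta)=Z_t\cdot\theta$ for a price process $Z$, the conjugates force $M=Z$. Theorem 7.1 then gives the superhedging theorem of [9] for integrable claims and dynamic trading, with martingale measures of bounded density. For nonlinear costs, $M$ is a frictionless price process, and $c_t^*(M_t)$ is the profit available by trading against it at time $t$.
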